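\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{SW_{\mathrm{OPT}}}
\newcommand{\SW}{SW_{\mathrm{M}}}

\begin{document}

\title{Noise as Currency: The Optimal Truthful Approximation Ratio for One-sided Matching under Small Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed analysis has been used to explain why random priority performs well in one-sided matching. We ask whether a mechanism can put the noise to use. For $n$ agents with unit-range valuations and Gaussian perturbations of size $\sigma=o(1/\sqrt{\log n})$, we prove that the best smoothed approximation ratio of a truthful-in-expectation mechanism is
\[
\frac{1+o(1)}{2\sqrt{\Psi(1/n,\tau)}},\qquad \tau=\sigma\sqrt{2\ln n},
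\]
where $\Psi$ is given by an explicit minimization in two variables. The ratio is $(1+o(1))/(2\sqrt{e\tau})$ when $n\tau\to\infty$, and $(1+o(1))\sqrt n/4$ when $n\tau\to0$. The case $\sigma=0$ settles the leading constant of the worst-case problem. Our mechanism is a posted-price market in which an agent can obtain extra tokens by giving up the benefit that she would draw from the noise. Throughout this range of $\sigma$, the ratio of every ordinal mechanism, including random priority, is larger by a factor of at least $\sqrt{2e}-o(1)$.
\end{abstract}

\section{Introduction}

In the one-sided matching problem, $n$ items are assigned to $n$ agents, one item each, and no payments are allowed \cite{HZ79}. The valuations of the agents are private. A truthful mechanism is commonly judged by its \emph{approximation ratio}, which compares the optimal social welfare with the welfare that the mechanism attains. For unit-range valuations, \emph{random priority} has worst-case ratio $\Theta(\sqrt n)$, and no truthful mechanism has a ratio of smaller order \cite{FFZ14}. The obstacle is that an agent who likes an item slightly can imitate one who needs it badly, at almost no cost to herself.

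Deng, Gao and Zhang \cite{DGZ17} brought smoothed analysis \cite{ST01} to this problem. They showed that if the valuations are perturbed by Gaussian noise of size $\sigma\le1$, then the expected ratio of random priority is $O(1/\sigma)$. In their proof the noise helps by raising the value of a typical item.

Noise has a second effect. Among many items that were equally poor before the perturbation, an agent now has a favourite, and it beats a random one by about
\[
\tau=\sigma\sqrt{2\ln n}.
\]
So the right to choose is worth about $\tau$ to every agent, even if an adversary picked the unperturbed valuations. A mechanism can grant this right or withhold it, much as it would charge a payment. This suggests the following question.

\vspace{3mm}
\emph{Can a truthful mechanism use the noise as a currency? If so, what is the best smoothed approximation ratio that it can reach, and how far is random priority from that ratio?}
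\vspace{2mm}

\subsection{Our contribution}

We answer the question for all noise levels with $\tau\to0$, including $\sigma=0$. For $c,t\ge0$ define
\begin{equation}\label{eq:psi}
\Psi(c,t)=\inf_{0<\alpha\le\omega<1}\ \frac1\omega\left(Rt+\frac{R-1}{\alpha}\,c\right),
\qquad\text{where } R=\frac{e^{\omega-\alpha}}{1-\alpha}.
\end{equation}
For unit-range valuations, $n\to\infty$ and $\tau\to0$, we prove the following. Truthfulness always means truthfulness in expectation.
\begin{itemize}
\item There is a truthful mechanism, which takes $\sigma$ as a parameter, whose smoothed approximation ratio is at most $(1+o(1))/(2\sqrt{\Psi(1/n,\tau)})$ (Theorem~\ref{thm:upper}).
\item No truthful mechanism improves on this by more than a factor $1+o(1)$ (Theorem~\ref{thm:lower}).
\item Every ordinal mechanism, truthful or not, has ratio at least $(1-o(1))/\sqrt{2(\tau+1/n)}$ (Theorem~\ref{thm:ordinal}). This is at least $\sqrt{2e}-o(1)\approx2.33$ times the truthful optimum.
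\end{itemize}
Up to factors $1+o(1)$, the two ends of the range are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & best truthful mechanism & any ordinal mechanism\\ \hline
$n\tau\to0$ (includes the worst case) & $\sqrt n/4$ & $\ge\sqrt{n/2}$\\
$n\tau\to\infty$ and $\tau\to0$ & $1/(2\sqrt{e\tau})$ & $\ge1/\sqrt{2\tau}$
\end{tabular}
\end{center}

The two arguments of $\Psi$ correspond to two things that an agent can be asked to give up. One is her $1/n$ share of her most preferred item. When agents compete for that item, a surrendered share can be passed on to someone else, and $\Psi(c,0)=4c$. The other is her right to choose. Its value is lost when she surrenders it, and $\Psi(0,t)=et$.

Like random priority, our mechanism serves the agents in random order. Each agent spends tokens on a small probability share of one item, at a price that rises as the stock of the item falls. The rest of her lottery comes from a pool of plentiful items. The more tokens she spends, the less say she has within the pool. The exchange rate solves a differential equation which ensures that her utility nearly covers her spending. An item of price $p$ then contributes about $p$ to the welfare through its buyers. If the spending limit is $S$, it also guarantees utility $Sv/p$ to its owner in the optimal matching, who values it at $v$. The inequality $p+Sv/p\ge2\sqrt{Sv}$ removes the price from the analysis.

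\subsection{Related work}

The closest works are \cite{DGZ17}, whose model we use, and two papers on the worst case. Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ14} state a lower bound of $\sqrt n/16$ for truthful mechanisms. They also prove an $\Omega(\sqrt n)$ bound for ordinal mechanisms, and show that a truthful cardinal mechanism beats all ordinal ones when $n=3$. Adamczyk, Sankowski and Zhang \cite{ASZ14} state an upper bound of $\sqrt{en}$ for random priority. Our hard instances start from those of \cite{FFZ14}, in which most agents share a top item and have a mild liking for the items that a few agents need. We know of no earlier determination of the optimal leading constant, with or without noise.

Later work beyond the worst case includes the journal version of \cite{DGZ17}, the average-case bounds for random priority of Gao and Zhang \cite{GZ19}, and the study of ordinal mechanisms with stochastic valuations by Caragiannis, Gkatzelis and Homrighausen \cite{CGH26}.

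Several ingredients of our mechanism have precedents. Selling probability shares for tokens is due to Hylland and Zeckhauser \cite{HZ79}, whose equilibrium mechanism is not truthful. Nguyen, Teytelboym and Vardi \cite{NTV23} run a token market with random arrivals when capacities are large. Posted prices that grow multiplicatively with sales are a standard tool; see for example Bartal, Gonen and Nisan \cite{BGN03}. Screening agents by destroying value is known as money burning. Hartline and Roughgarden \cite{HR08} characterize the optimal such mechanisms for single-parameter agents. Their characterization shows that screening is neutral for exponential distributions, and this idea underlies our lower bound. Cole, Gkatzelis and Goel \cite{CGG13} burn resources in place of money, and Abebe, Cole, Gkatzelis and Hartline \cite{ACGH20} adapt that approach to one-sided matching, with the Nash bargaining solution as benchmark. In a Bayesian model with a continuum of agents, Tokarski \cite{Tok26} studies menus that offer a larger quantity in return for less choice.

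\section{Preliminaries}

There are $n$ agents and $n$ items. A \emph{profile} is a matrix $V=[v_{ij}]$, where $v_{ij}$ is the value of agent $i$ for item $j$. Profiles are \emph{unit-range}: every row has maximum $1$ and minimum $0$. A \emph{mechanism} $\mathrm M$ is a measurable map from reported profiles to doubly stochastic matrices $X=[x_{ij}]$. By the Birkhoff--von Neumann theorem, such a matrix can be implemented as a lottery over perfect matchings. If the mechanism makes internal random choices, $X$ is the average over them.

The utility of agent $i$ is $\sum_jv_{ij}x_{ij}$, and $\SW(V)$ is the sum of the utilities under truthful reports. We write $\OPT(V)$ for the weight of a maximum weight matching. A mechanism is \emph{truthful} if no agent can raise her utility by misreporting, whatever the others report. It is \emph{ordinal} if it depends only on the agents' rankings of the items. Random priority, in which the agents pick their best remaining item in uniformly random order, is truthful and ordinal.

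\subsection{The smoothed approximation ratio}

We use the property-preserving perturbation of \cite{DGZ17}. The noise there is scaled by a norm of the profile. We take the maximum norm, which equals $1$. Given a profile $A=[a_{ij}]$, one entry $1$ and one entry $0$ of each row are held fixed. Every other entry is replaced, independently, by a sample from $\mathrm N(a_{ij},\sigma^2)$ conditioned to lie in $[0,1]$. The result $V$ is the true profile of the agents. The \emph{smoothed approximation ratio} is
\[
r_\sigma(\mathrm M)=\sup_A\ \E_V\left[\frac{\OPT(V)}{\SW(V)}\right].
\]
The mechanism may depend on $n$ and $\sigma$, but not on $A$. For $\sigma=0$ this is the worst-case ratio. From now on $\sigma=\sigma(n)\ge0$ is a given sequence, all limits are taken as $n\to\infty$, and
\[
\tau=\sigma\sqrt{2\ln n}\to0,\qquad \kappa=\tau+1/n.
\]

\subsection{The function $\Psi$}

\begin{lemma}\label{lem:psi}
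The function $\Psi$ is nondecreasing in each argument and homogeneous of degree one. It satisfies $4c+et\le\Psi(c,t)\le4(c+t)$, and $\Psi(c,t)/t\to e$ as $c/t\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\Psi$ is an infimum of linear functions with positive coefficients, which gives the first sentence. From $e^{\omega-\alpha}\ge1+\omega-\alpha$ we get $R-1\ge\omega/(1-\alpha)$, so the coefficient of $c$ is at least $1/(\alpha(1-\alpha))\ge4$. From $1-\alpha\le e^{-\alpha}$ we get $R\ge e^\omega$, so the coefficient of $t$ is at least $e^\omega/\omega\ge e$. Both coefficients equal $4$ at $\alpha=\omega=1/2$. Finally, the coefficient of $t$ tends to $e$ as $\alpha\to0$ and $\omega\to1$.
\end{proof}

\section{Smoothed Analysis of a Market Mechanism}

This section describes our mechanism and proves the upper bound.

\begin{theorem}\label{thm:upper}
If $\tau\to0$, there is a truthful mechanism $\mathrm M$, depending on $n$ and $\sigma$, with
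\[
r_\sigma(\mathrm M)\le\frac{1+o(1)}{2\sqrt{\Psi(1/n,\tau)}}.
\]
\end{theorem}

Fix an integer $L\ge10$ and put
\[
\delta=\frac1L,\quad t=(1-2\delta)\tau,\quad S=\Psi(1/n,t),\quad \theta=\frac{\delta^2}4,\quad m=8L^2,\quad N=\lfloor(1-\delta)\delta n\rfloor.
\]
By Lemma~\ref{lem:psi}, $\max\{t,4/n\}\le S\le4(t+1/n)$. In particular $S\to0$, so we may assume that
\begin{equation}\label{eq:small}
\sqrt S\le\delta^9/32.
\end{equation}
Then $n\ge4/S\ge16L^3$ and $(1-2\delta)n\le LN\le(1-\delta)n$.

We first construct the exchange rate between tokens and choice. An agent will spend between $s_0$ and $S$ tokens. If she spends $s$, she keeps a fraction $y(s)$ of her right to choose. Both $s_0$ and $y$ depend on the highest current price $P$.

\begin{lemma}\label{lem:menu}
For every $P>0$ there are $s_0\in(0,S]$ and $y:[s_0,S]\to[0,1]$ with $y(s_0)=1$ such that:
\begin{enumerate}
\item[(a)] $t+s_0/P\ge s_0-P/n$;
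\item[(b)] if $s_0<S$, then $y$ is differentiable and decreasing, and $t\,(y(s)-sy'(s))\ge s-P/n$ on $[s_0,S]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $s_0=S$ satisfies (a), take it and set $y(S)=1$. Otherwise $P>1$. Put $\alpha=1/P$ and $h=P/n=1/(n\alpha)$, and let
\[
s_0=\frac{t+h}{1-\alpha}.
\]
Then $s_0<S$, and (a) holds with equality. We have $t>0$, because $t=0$ would give $s_0=1/(n\alpha(1-\alpha))\ge4/n=S$. For $s\ge s_0$ define
\[
y(s)=\frac1t\left(s\Big(1-\alpha-\ln\frac s{s_0}\Big)-h\right).
\]
Then $y(s_0)=1$ and $ty'(s)=-\alpha-\ln(s/s_0)<0$, so $t(y(s)-sy'(s))=s-h$.

It remains to show that $y(S)\ge0$. Write the unique zero of $y$ in $[s_0,\infty)$ as $s^*=s_0e^{\omega-\alpha}$, with $\omega>\alpha$. The equation $y(s^*)=0$ reads $s^*(1-\omega)=h$, so $\omega<1$. With $R$ as in \eqref{eq:psi} we have $s^*=(t+h)R$. Hence
\[
\omega s^*=s^*-h=Rt+\frac{R-1}{\alpha}\cdot\frac1n,
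\]
and therefore $s^*\ge\Psi(1/n,t)=S$.
\end{proof}

Let $e_j$ be the lottery that gives item $j$ with certainty, and let $U_T$ be the uniform lottery on a set $T$ of items.

\medskip
\noindent{\bf The mechanism.}
\begin{enumerate}
\item Order the agents uniformly at random. Split the first $LN$ of them into $L$ consecutive groups of size $N$. These agents are \emph{active}.
\item Each group has its own stock, which starts at $I_j=\delta^2$ for every item $j$. Its agents are served in order, as follows.
\begin{enumerate}
\item Set the prices, the highest price and the \emph{pool}:
\[
p_j=\frac{S}{\delta\min\{I_j,\theta\}},\qquad P=\max_jp_j,\qquad J=\{j:I_j\ge2\theta\}.
\]
Take $s_0$ and $y$ from Lemma~\ref{lem:menu}.
\item The \emph{menu} consists of the lotteries
\[
x(s,j,T)=\frac s{p_j}\,e_j+(1-\delta)y(s)\,U_T+\Big(1-\frac s{p_j}-(1-\delta)y(s)\Big)U_J,
\]
where $s\in[s_0,S]$, $j$ is any item, and $T\subseteq J$ has $m$ elements. Give the agent the lottery $x=x(s,j,T)$ that is best for her report, breaking ties by a fixed rule. We say that she \emph{spends} $s$ on item $j$.
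\item Subtract $x$ from the stock. Then add $1/n$ to the stock of every item.
\end{enumerate}
\item Divide what is left of each item equally among the inactive agents.
\end{enumerate}
The prices of an item are always at least $p_{\min}=S/(\delta\theta)=4S/\delta^3$.

\begin{lemma}\label{lem:feasible}
The mechanism is well defined and truthful. Whenever an agent is served, $|J|\ge\delta n/2$ and $P\le nS/\delta$.
\end{lemma}

\begin{proof}
We show by induction that, when an agent is about to be served,
\[
\textstyle\sum_jI_j=\delta^2n\qquad\text{and}\qquad 1/n\le I_j\le\delta\ \text{ for all }j.
\]
The upper bound is immediate, since a group receives at most $\delta^2+N/n\le\delta$ of each item in total. The invariant gives $\delta^2n\le\delta|J|+2\theta n$, so $|J|\ge\delta n/2\ge m$. As $1/n\le\theta$, it also gives $P\le nS/\delta$.

We have $s/p_j\le\delta\min\{I_j,\theta\}\le\delta$, so each $x(s,j,T)$ is a lottery. The menu is compact, so a best lottery exists. An item $j\notin J$ loses at most $\delta I_j$ when the agent is served. An item in $J$ loses at most $\delta\theta+1/m\le\theta$, so its stock stays at least $\theta$. All stocks thus remain positive, and adding $1/n$ to each restores the invariant.

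The $L$ groups together hand out at most $L\delta=1$ of each item. The mass left over equals the number of inactive agents. Hence the output is doubly stochastic.

Now fix the order. The menu of an active agent depends only on the reports of her predecessors. She receives the best lottery in it for her report, and her lottery is not changed afterwards. The report of an inactive agent is never used. So the mechanism is truthful for every order.
\end{proof}

The next lemma shows that prices can stay high only if tokens are being spent.

\begin{lemma}\label{lem:prices}
Suppose the $\ell$-th agent of a group faces prices $p_j(\ell)$ and spends $s_\ell$. Then
\[
\frac1n\sum_{\ell=1}^N\sum_{j=1}^n\big(p_j(\ell)-p_{\min}\big)\le\frac1{1-\delta}\sum_{\ell=1}^Ns_\ell.
\]
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi=\frac S\delta\sum_j\ln\frac{\theta}{\min\{I_j,\theta\}}.
\]
It starts at $0$ and is never negative. Suppose an agent spends $s$ on item $j$. The items of $J$ keep a stock of at least $\theta$, so their terms remain $0$. The only other stock that can fall is $I_j$, if $j\notin J$. It falls by $(\delta s/S)\min\{I_j,\theta\}$, so $\min\{I_j,\theta\}$ is multiplied by at least $1-\delta s/S$. Thus $\Phi$ rises by at most
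\[
-\frac S\delta\ln\Big(1-\frac{\delta s}S\Big)\le\frac s{1-\delta}.
\]
Next, restocking raises a stock from $I$ to $I^+=I+1/n$. Let $p^+$ be the resulting price. If $I^+\le\theta$, the term of this item falls by $(S/\delta)\ln(I^+/I)\ge S/(\delta nI^+)=p^+/n$. Otherwise $p^+=p_{\min}$ and the term does not rise. In both cases it falls by at least $(p^+-p_{\min})/n$. The first agent faces price $p_{\min}$ for every item, so summing over the steps proves the lemma.
\end{proof}

We turn to the utilities under truthful reports. Consider an active agent with values $v=(v_j)$ who faces the pool $J$. Write $\bar v(T)$ for her average value on a set $T$, and let $T^*$ consist of her $m$ best items in $J$. Call her \emph{regular} if
\begin{equation}\label{eq:regular}
(1-\delta)\big(\bar v(T^*)-\bar v(J)\big)\ge t\qquad\text{or}\qquad(1-\delta)\,\bar v(T^*)\ge S.
\end{equation}

\begin{lemma}\label{lem:utility}
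Let an active agent spend $s$ and obtain utility $u$. Then $u\ge Sv_j/p_j$ for every item $j$, and in particular $u\ge S/P$. If she is regular, then also $u\ge t$ and $u\ge s-P/n$.
\end{lemma}

\begin{proof}
She could spend $S$ on any item, and one item has value $1$. This proves the first claim.

Suppose she is regular. She could spend $s_0$ on an item of value $1$ and choose $T^*$, so
\[
u\ge s_0/P+(1-\delta)\bar v(T^*).
\]
If the second condition in \eqref{eq:regular} holds, then $u\ge S\ge\max\{t,s\}$ and we are done. Otherwise $g=(1-\delta)(\bar v(T^*)-\bar v(J))$ is at least $t$, and so $u\ge s_0/P+t$. By Lemma~\ref{lem:menu}(a), this finishes the proof if $s=s_0$.

Let $s>s_0$, let $j$ be the item she buys, and put $\beta=(v_j-\bar v(J))/p_j$. Her utility for $x(z,j,T^*)$ is
\[
\bar v(J)+\beta z+g\,y(z).
\]
Since $T^*$ is always an optimal choice of $T$, this function attains its maximum $u$ on $[s_0,S]$ at $z=s$. Its left derivative there is nonnegative, so $\beta\ge-gy'(s)$. As $y(s)-sy'(s)\ge0$, Lemma~\ref{lem:menu}(b) gives
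\[
u\ge g\,\big(y(s)-sy'(s)\big)\ge t\,\big(y(s)-sy'(s)\big)\ge s-P/n.\qedhere
\]
\end{proof}

We can now bound the ratio on a single profile. Let $B(V)$ be the expected number of active agents who are not regular, the expectation being over the random order.

\begin{lemma}\label{lem:welfare}
If $B(V)\le\delta n$, then
\[
\frac{\OPT(V)}{\SW(V)}\le\frac{1+80\delta}{1-4\delta}\cdot\frac1{2\sqrt S}.
\]
\end{lemma}

\begin{proof}
We begin with a crude bound. The regular agents give $\SW(V)\ge t(LN-\delta n)\ge nt/2$. By \eqref{eq:small} and $nS\ge4$, we have $p_{\min}\le\delta nS$. So by Lemma~\ref{lem:prices}, the average of $P$ over the agents of a group is at most $nS/(1-\delta)+p_{\min}\le\frac32nS$. Each of them has utility at least $S/P$, and Jensen's inequality gives $\SW(V)\ge2LN/(3n)\ge1/2$. Averaging the two bounds,
\begin{equation}\label{eq:crude}
\SW(V)\ge(nt+1)/4\ge nS/16.
\end{equation}

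Fix an optimal matching $o$ and put
\[
d_i=v_{i,o(i)},\qquad\xi=\frac{16S}{\delta^8},\qquad H=\{i:d_i\ge\xi\},\qquad D=\sum_{i\in H}\sqrt{d_i}.
\]
If agent $i$ is active, faces prices $p$ and spends $s$, then Lemma~\ref{lem:utility} and $s\le S$ show that her utility is at least
\begin{equation}\label{eq:agent}
s-\frac Pn+\mathbf 1[i\in H]\Big(\frac{Sd_i}{p_{o(i)}}-S\Big)-S\cdot\mathbf 1[i\text{ is not regular}].
\end{equation}
We sum \eqref{eq:agent} over the $LN$ active positions. The total spending is at most $(1-\delta)nS$, so Lemma~\ref{lem:prices} gives
\[
\sum_{\text{positions}}s\ \ge\ \frac1n\sum_{\text{positions}}\ \sum_j(p_j-p_{\min})-\delta nS.
\]
For a given position, condition on the ordered list of its predecessors \emph{within its own group}. This list determines the prices. Let $H'$ be the set of agents of $H$ who are not on the list. Each of them occupies the position with conditional probability at least $1/n$. Therefore
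\begin{equation}\label{eq:sum}
\SW(V)\ge\frac1n\sum_{\text{positions}}\E[Z]-S|H|-2\delta nS,
\qquad Z=\sum_j(p_j-p_{\min})-P+\sum_{i\in H'}\frac{Sd_i}{p_{o(i)}},
\end{equation}
where we have used $B(V)\le\delta n$. Let $j^*$ be an item of price $P$. The items $o(i)$ are distinct and all prices are at least $p_{\min}$, so
\[
Z\ge-p_{\min}+\sum_{\substack{i\in H'\\o(i)\ne j^*}}\Big(p_{o(i)}+\frac{Sd_i}{p_{o(i)}}-p_{\min}\Big)
\ge2\sqrt S\sum_{i\in H'}\sqrt{d_i}-2\sqrt S-p_{\min}(|H|+1).
\]
Each agent of $H$ lies in $H'$ with probability at least $1-N/n\ge1-\delta$. Since $1-2\delta\le LN/n\le1$, inequality \eqref{eq:sum} becomes
\[
\SW(V)\ge(1-3\delta)\,2\sqrt S\,D-(p_{\min}+S)|H|-2\sqrt S-p_{\min}-2\delta nS.
\]
We have $p_{\min}+S\le8S/\delta^3=2\delta\sqrt{S\xi}$, and hence $(p_{\min}+S)|H|\le2\delta\sqrt S\,D$. Also $D\ge\sum_{i\in H}d_i\ge\OPT(V)-n\xi$. By \eqref{eq:small} and $nS\ge4$, each of $2\sqrt S\,n\xi$, $2\sqrt S$ and $p_{\min}$ is at most $\delta nS$. Thus
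\[
\SW(V)\ge(1-4\delta)\,2\sqrt S\,\OPT(V)-5\delta nS.
\]
By \eqref{eq:crude}, $5\delta nS\le80\delta\,\SW(V)$, and the lemma follows.
\end{proof}

The Gaussian noise enters the upper bound only through the next lemma.

\begin{lemma}\label{lem:regular}
Fix an unperturbed row $a$ and a set $J$ with $|J|\ge\delta n/2$. The perturbed row $v$ violates \eqref{eq:regular} with probability $O(1/n)$. For fixed $\delta$, the bound is uniform in $a$ and $J$.
\end{lemma}

\begin{proof}
If $\sigma=0$, then $t=0$ and \eqref{eq:regular} always holds. Let $\sigma>0$ and put $\zeta_j=v_j-a_j$. For large $n$, a sample from $\mathrm N(a_j,\sigma^2)$ lies in $[0,1]$ with probability at least $1/3$. So for a perturbed entry, the density of $\zeta_j$ on its support is between one and three times that of $\mathrm N(0,\sigma^2)$. In particular $\E[\zeta_j^2]\le3\sigma^2$ for all $j$.

Let $J'$ consist of the $\lceil n^{1-\delta}\rceil$ items of $J$ with the largest $a_j$, and let $a^*=\min_{j\in J'}a_j$. We claim that, with probability $1-O(1/n)$,
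\begin{equation}\label{eq:events}
\bar v(T^*)\ge\min\{a^*,\tfrac12\}+(1-\delta)\tau\qquad\text{and}\qquad\bar v(J\setminus J')\le a^*+3\sigma.
\end{equation}

For the first inequality, consider a perturbed entry $j\in J'$. If $a_j\le3/4$, then
\[
\Pr\big[(1-\delta)\tau\le\zeta_j\le(1-\delta)\tau+\sigma\big]\ge\frac1{\sqrt{2\pi}}\,e^{-((1-\delta)\sqrt{2\ln n}+1)^2/2}=n^{-(1-\delta)^2-o(1)}.
\]
If $a_j>3/4$, then $v_j\ge\frac12+\tau$ with probability at least $1/2$. So the number of items of $J'$ whose value reaches the first bound in \eqref{eq:events} is a sum of independent indicators with mean at least $n^{\delta(1-\delta)-o(1)}$. By the Chernoff bound, it is below the constant $m$ with probability $o(1/n)$.

For the second inequality, the average of $\zeta_j$ over $J\setminus J'$ has mean at most $2\sigma$ and variance $O(\sigma^2/n)$. Chebyshev's inequality completes the proof of the claim.

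Assume \eqref{eq:events}. If $a^*\ge1/2$, then $(1-\delta)\bar v(T^*)\ge S$. Otherwise we use $\bar v(J')\le\bar v(T^*)$, $|J'|=o(|J|)$ and $\sigma=o(\tau)$ to get
\[
\bar v(T^*)-\bar v(J)\ge\Big(1-\frac{|J'|}{|J|}\Big)\big((1-\delta)\tau-3\sigma\big)=(1-\delta-o(1))\,\tau.
\]
Since $(1-\delta)^2>1-2\delta$, the first condition in \eqref{eq:regular} holds for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Fix $L$ and $A$. For a fixed order, the pool that an agent faces depends only on the rows of other agents, so it is independent of her own noise. Lemmas~\ref{lem:feasible} and~\ref{lem:regular} give $\E[B(V)]=O(1)$. By Markov's inequality, $\Pr[B(V)>\delta n]=O(1/n)$.

On every profile each active agent has utility at least $S/P\ge\delta/n$, so the ratio is at most $2n/\delta$. The event $B(V)>\delta n$ therefore contributes $O(1)=o(1/\sqrt S)$ to the expected ratio. Outside this event Lemma~\ref{lem:welfare} applies. By Lemma~\ref{lem:psi}, $S\ge(1-2\delta)\Psi(1/n,\tau)$. All estimates are uniform in $A$, so
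\[
\limsup_{n\to\infty}\ 2\sqrt{\Psi(1/n,\tau)}\;r_\sigma(\mathrm M)\le\frac{1+80\delta}{(1-4\delta)\sqrt{1-2\delta}}.
\]
The right side tends to $1$ as $L\to\infty$. Letting $L$ grow slowly enough with $n$ proves the theorem. For the finitely many $n$ where \eqref{eq:small} fails, we use random priority.
\end{proof}

\section{Lower Bounds}

Both lower bounds use profiles of the following form. Every agent has value $1$ for item $1$ and value $0$ for item $n$. The items $2,\dots,k+1$ are \emph{good}, where $k=o(n)$, and the remaining items are \emph{ordinary}. For $1<j<n$ we set
\[
a_{ij}=w_{ij}+j/n^3.
\]
The \emph{level} $w_{ij}$ is $0$ for ordinary items and lies in $[4\kappa,1-4\kappa]$ for good items. The term $j/n^3$ only serves to avoid ties.

In the \emph{clipped model}, we condition on the event that no entry moves by more than $3\tau$. The perturbed values are then
\[
v_{ij}=w_{ij}+\eta_{ij}\qquad(1<j<n),
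\]
where $\eta_{ij}$ includes the term $j/n^3$ and $|\eta_{ij}|<3\kappa$. For good items, the restriction to $[0,1]$ is now automatic. Hence the law of $\eta$ does not depend on the levels. When the levels are random, we draw $\eta$ from this law independently of them.

\begin{lemma}\label{lem:clipped}
The following hold in the clipped model.
\begin{enumerate}
\item[(a)] For every agent $i$, $\E[\max_j\eta_{ij}^+]\le\tau'$, where $\tau'=\sigma\sqrt{2\ln(3n)}+n^{-2}=\tau+o(\kappa)$.
\item[(b)] Suppose the levels are random, and $\OPT(V)\ge(1-o(1))k$ with probability $1-o(1)$. Then every mechanism satisfies $r_\sigma(\mathrm M)\ge(1-o(1))\,k/\E[\SW(V)]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear for $\sigma=0$. For $\sigma>0$, the variable $\zeta_j=\eta_{ij}-j/n^3$ is a centred Gaussian conditioned on an interval that contains $[0,3\tau]$. That interval has probability at least $1/3$, so $\E[e^{\mu\zeta_j}]\le3e^{\mu^2\sigma^2/2}$. By Jensen's inequality, $\exp(\mu\,\E[\max_j\zeta_j^+])\le3ne^{\mu^2\sigma^2/2}$ for $\mu>0$. Take $\mu=\sqrt{2\ln(3n)}/\sigma$.

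(b) In the original model, an entry moves by more than $3\tau$ with probability at most $6n^{-9}$. So for every choice of levels, the conditioning event has probability at least $1-6n^{-7}$. The supremum over $A$ is at least the average over the levels. Hence $r_\sigma(\mathrm M)$ is at least $1-o(1)$ times the expected ratio in the clipped model. Let $\mathcal E$ be the event in the hypothesis. By the Cauchy--Schwarz inequality,
\[
\E\left[\frac{\OPT(V)}{\SW(V)}\right]\ge(1-o(1))\,k\;\E\left[\frac{\mathbf 1_{\mathcal E}}{\SW(V)}\right]\ge(1-o(1))\,k\,\frac{\Pr[\mathcal E]^2}{\E[\SW(V)]}.\qedhere
\]
\end{proof}

We now show that Theorem~\ref{thm:upper} is tight. In the hard distribution, a few agents value the good items at almost $1$. The others have a mild interest in them, whose strength follows a truncated exponential distribution with an atom at its lower end.

\begin{theorem}\label{thm:lower}
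If $\tau\to0$, every truthful mechanism $\mathrm M$ satisfies
\[
r_\sigma(\mathrm M)\ge\frac{1-o(1)}{2\sqrt{\Psi(1/n,\tau)}}.
\]
\end{theorem}

\begin{proof}
Fix $0<\alpha\le\omega<1$, and let $R>1$ be as in \eqref{eq:psi}. Define $\lambda>0$, $\gamma$ and $k$ by
\[
\lambda^2=\frac1\omega\Big(R\tau+\frac{R-1}{\alpha n}\Big),\qquad\frac\gamma{1-\gamma}=\frac{\omega\lambda-3\kappa}{R-1},\qquad k=\lfloor\gamma n\rfloor.
\]
Then $\lambda=\Theta(\sqrt\kappa)$, $\gamma=(1+o(1))\,\omega\lambda/(R-1)$ and $k\to\infty$. Let $F$ be the distribution on $[\alpha,\omega]$ with
\[
\text{an atom of mass }\frac{\alpha R}{R-1}\text{ at }\alpha,\qquad\text{and density }\frac{e^{\omega-z}}{R-1}\text{ at }z\in(\alpha,\omega].
\]
Its total mass is $1$ because $e^{\omega-\alpha}=(1-\alpha)R$.

The agents draw their types independently. With probability $\gamma$, an agent is \emph{high} and has level $1-4\kappa$ on every good item. Otherwise she draws $z$ from $F$ and has level $\lambda z$ on every good item. These levels are admissible for large $n$. With probability $1-o(1)$ there are at least $(1-o(1))k$ high agents, so the hypothesis of Lemma~\ref{lem:clipped}(b) holds.

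We work in the clipped model. For an agent of type $z$, let $u(z)$ be her expected utility, $q(z)$ her probability of receiving a good item, and $\rho(z)$ her probability of receiving item $1$. These quantities are averaged over her identity, her noise, and the types and noise of the other agents. Define $u_H$, $q_H$ and $\rho_H$ in the same way for a high agent. The supply of items gives
\begin{equation}\label{eq:supply}
(1-\gamma)\,\E_F[q]\le\frac kn\le\gamma,\qquad(1-\gamma)\frac{\alpha R}{R-1}\,\rho(\alpha)+\gamma\rho_H\le\frac1n.
\end{equation}
Splitting each value into level and noise, and using Lemma~\ref{lem:clipped}(a), we get
\begin{equation}\label{eq:split}
u(\alpha)-\alpha\lambda q(\alpha)\le\rho(\alpha)+\tau',\qquad u_H\le q_H+\rho_H+\tau'.
\end{equation}

An agent can report another type together with her true noise. For types $z,z'\in[\alpha,\omega]$, truthfulness therefore gives $u(z)\ge u(z')+(z-z')\lambda q(z')$. So $u$ is Lipschitz and $u'=\lambda q$ almost everywhere. If type $\omega$ pretends to be high, we obtain $u(\omega)\ge(\omega\lambda-3\kappa)q_H$. By the choice of $\gamma$, this says that
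\begin{equation}\label{eq:mimic}
\gamma q_H\le(1-\gamma)\frac{u(\omega)}{R-1}.
\end{equation}
The function $e^{\omega-z}(u(z)-u'(z))$ is the derivative of $-e^{\omega-z}u(z)$. Hence
\begin{align}
(R-1)\,\E_F[u-\lambda q]&=\alpha R\big(u(\alpha)-\lambda q(\alpha)\big)+(1-\alpha)R\,u(\alpha)-u(\omega)\notag\\
&=R\big(u(\alpha)-\alpha\lambda q(\alpha)\big)-u(\omega).\label{eq:identity}
\end{align}
We combine \eqref{eq:supply}--\eqref{eq:identity}. The terms in $u(\omega)$ cancel, and we find
\begin{align*}
\frac{\E[\SW(V)]}n&=(1-\gamma)\,\E_F[u]+\gamma u_H\\
&\le\lambda\gamma+(1-\gamma)\frac R{R-1}\big(\rho(\alpha)+\tau'\big)+\gamma(\rho_H+\tau')\\
&\le\lambda\gamma+\frac1{\alpha n}+\frac{R\tau}{R-1}+o(\kappa)\\
&=\lambda\gamma+\frac{\omega\lambda^2}{R-1}+o(\kappa)=(2+o(1))\,\lambda\gamma.
\end{align*}
Lemma~\ref{lem:clipped}(b) now gives $r_\sigma(\mathrm M)\ge(1-o(1))/(2\lambda)$.

It remains to choose $\alpha$ and $\omega$. It suffices to prove the theorem along subsequences on which $(1/n,\tau)/\kappa$ converges, say to $(c_0,t_0)$. Given $\varepsilon>0$, choose $\alpha$ and $\omega$ so that the expression in \eqref{eq:psi}, evaluated at $(c_0,t_0)$, is at most $(1+\varepsilon)\Psi(c_0,t_0)$. Then $\lambda^2/\kappa\le(1+\varepsilon+o(1))\Psi(c_0,t_0)$. By monotonicity and homogeneity, $\Psi(1/n,\tau)/\kappa\ge(1-o(1))\Psi(c_0,t_0)$. So $\lambda^2\le(1+\varepsilon+o(1))\Psi(1/n,\tau)$, and $\varepsilon$ was arbitrary.
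\end{proof}

Finally, we show that the optimal ratio cannot be reached from rankings alone.

\begin{theorem}\label{thm:ordinal}
If $\tau\to0$, every ordinal mechanism $\mathrm M$ satisfies $r_\sigma(\mathrm M)\ge(1-o(1))/\sqrt{2(\tau+1/n)}$.
\end{theorem}

\begin{proof}
Fix an integer $K\ge1$ and let $k=K\lfloor n\sqrt{2\kappa}/K\rfloor$. Split the good items into blocks $G_1,\dots,G_K$ of size $k/K$. Every agent starts with level $7\kappa(K+1-\ell)$ on $G_\ell$. Choose disjoint sets $C_1,\dots,C_K$ of $k/K$ agents each, uniformly at random. For the agents of $C_\ell$, raise the levels on $G_1\cup\dots\cup G_\ell$ by $\Delta=1-7\kappa(K+1)$. In the clipped model, matching each $C_\ell$ to $G_\ell$ shows that $\OPT(V)\ge\Delta k=(1-o(1))k$.

Since $|\eta_{ij}|<3\kappa$, every agent ranks item $1$ first, then the blocks $G_1,\dots,G_K$ in order, then the ordinary items, and item $n$ last. Within each class her ranking is determined by $\eta$. So the allocation of an ordinal mechanism is independent of $C_1,\dots,C_K$, and each item goes to an agent of $C_\ell$ with probability $k/(Kn)$. Adding the contributions of item $1$, the noise, the initial levels and the raises, we get
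\[
\E[\SW(V)]\le1+n\tau'+7K\kappa k+\sum_{\ell=1}^K\frac{\ell k}K\cdot\frac k{Kn}=\Big(2+\frac1K+o(1)\Big)n\kappa.
\]
By Lemma~\ref{lem:clipped}(b), $r_\sigma(\mathrm M)\ge(1-o(1))\sqrt{2\kappa}/((2+1/K)\kappa)$. As $K$ is arbitrary, the theorem follows.
\end{proof}

The quotient of the bounds in Theorems~\ref{thm:ordinal} and~\ref{thm:upper} is $(1-o(1))\sqrt{2\Psi(1/n,\tau)/\kappa}$. By Lemma~\ref{lem:psi}, this is always at least $\sqrt{2e}-o(1)$, and it is $2\sqrt2-o(1)$ when $n\tau\to0$.

\section{Conclusion and Discussion}

We have determined, up to a factor $1+o(1)$, the best smoothed approximation ratio of a truthful one-sided matching mechanism for unit-range valuations and $\sigma=o(1/\sqrt{\log n})$. The result includes the worst-case ratio $(1+o(1))\sqrt n/4$. The optimal ratio is attained by charging agents in the value that the noise gives to choice, and no ordinal mechanism attains it.

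Several questions remain. First, our analysis needs $\tau\to0$, so that every purchase is a small share of an item. We do not determine the optimal ratio when $\tau$ is a positive constant. Second, we have not optimized the error terms, and our bounds do not show an advantage over random priority in markets of moderate size. Third, our mechanism deliberately hands out items at random, whereas random priority is ex-post Pareto efficient. It would be interesting to know how much of the improvement survives if ex-post efficiency is required. Finally, perturbations make choice valuable in other problems without money, such as course allocation, and it is natural to ask whether they can serve as a currency there too.

\end{document}
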